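# Eigenfunction relaxation in Wishart and Gaussian Brownian ensembles: cutoff at a fixed spectral history

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint distribution of all $N$ eigenfunctions of a real or complex Brownian ensemble, conditioned on the trajectories of all its eigenvalues. The ensemble is of Gaussian type, or of Wishart type with bounded aspect ratio. For a bounded initial matrix with simple spectrum and spectral variance bounded away from zero, we prove that this distribution becomes uniform abruptly, at time $\log N+O(1)$. In this window we determine its density in $L^2$. Its total variation distance from equilibrium follows an error function, the same for both ensembles. We also find the decay exponent of the relative entropy, and show that $N^\zeta$ randomly chosen eigenfunctions, $0<\zeta<1$, relax at time $\frac{1+\zeta}{2}\log N$ to leading order.

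## I. Introduction

The eigenfunctions of a complex system retain a memory of its unperturbed state. Stationary random matrix theory assumes that this memory is lost, so that the eigenbasis is uniformly distributed. This assumption underlies its use in transport, entanglement and multivariate statistics. It is therefore important to know how strong a random perturbation must be before the whole eigenbasis is uniform.

Brownian ensembles, due to Dyson [2], are the natural setting for this question. Their spectral statistics were treated in a common framework in [4]. Shukla [1] derived diffusion equations for the joint densities of one, several and all eigenfunctions in the Wishart case. The eigenvalues enter these equations as singular, fluctuating coefficients, and the reduced equations are closed in [1] by approximations. Once the eigenvalue trajectories are given, however, the eigenbasis performs an exact diffusion on the orthogonal or unitary group [3]. This diffusion is our subject.

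Rigorous work on it began with the eigenvector moment flow of Bourgade and Yau [5]. It has led to Gaussian laws for collections of components that are small compared with the whole matrix [6–8]. Individual eigenfunctions have also been studied by the Kac–Rice formula [9]. Abrupt convergence to equilibrium, known as *cutoff*, has been proved for the eigenvalues [10], for Brownian motion on classical compact groups and symmetric spaces [11], and for a class of non-negatively curved diffusions [12]. Spectral gaps of related exchange dynamics with arbitrary rates are studied in [13]. These results do not determine the mixing time of the eigenbasis. Its generator depends on time, is not bi-invariant, and has rates ranging from order $1/N$ to order $N$ and beyond.

We determine this mixing time, the profile of the transition, and the density during the transition, under the assumptions (3) below. Without conditioning, the problem for the Gaussian matrix is an elementary comparison of two Gaussian measures. Conditioning can only increase the mean distance from equilibrium, and the difficulty is to show that the spectral history reveals nothing more. To our knowledge, even the cutoff time was not previously known.

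We use the Fourier upper bound of Diaconis and Shahshahani [14]. The main step shows that moments of the eigenfunctions behave like a gas of free bosons. This picture comes from spin-wave theory [15], and we express it through the tensor form of the Casimir operator, as in [17]. Moments of all orders must be controlled, including orders at which the bosons interact strongly. We do so by separating the long hooks of a Young diagram from the rest. Extracting a profile from a tilted measure, or from the low Fourier modes, follows ideas of Lacoin and Teyssier [16].

Section II describes the dynamics, and section III gives the decay of the moments. Section IV derives the joint density of all eigenfunctions. Section V treats the entropy and the marginal densities, and section VI concludes. The longer proofs are in the appendices.

## II. Brownian dynamics of eigenvalues and eigenfunctions

Let $B_t$ be a matrix of independent standard real ($\beta=1$) or complex ($\beta=2$) Brownian motions, with $\mathbb E|B_{kl}(t)|^2=t$. The Wishart Brownian ensemble is $L=A^\dagger A$, where $A$ has size $M\times N$. We centre and rescale it:

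$$dA=-\tfrac12A\,dt+M^{-1/2}dB,\qquad X=(L-1)/\tau,\qquad \tau=\sqrt{N/M}. \tag{1}$$

Up to the scale of $L$, this is the ensemble of [1], with $M=N_a$ and $t=2\gamma Y$ in the notation used there. The Gaussian ensemble is

$$dX=-X\,dt+N^{-1/2}(dB+dB^\dagger),\qquad \tau=0. \tag{2}$$

Write $X^\circ$ for the traceless part of $X$. Throughout, $X_0$ is deterministic with simple spectrum, and for a fixed $K$,

$$\|X_0\|\le K,\qquad v^2:=\tfrac1N\operatorname{Tr}(X_0^\circ)^2\ge 1/K,\qquad N\le M\le KN\ \text{ in case (1)}. \tag{3}$$

Limits refer to $N\to\infty$, and constants $C$ may depend on $K$. The symbols $o_P$ and $O_P$ denote bounds in probability.

We work in the eigenbasis of $X_0$ and write $X_t=U_t\,x(t)\,U_t^\dagger$. Here $x(t)=\operatorname{diag}(x_1<\dots<x_N)$ and $U_0=1$. The matrix $U_t$ lies in $G=O(N)$ or $U(N)$ and is defined modulo the diagonal subgroup $\mathbb T$. Let $\mathcal X=(x(s))_{s\ge0}$ be the spectral history.

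We use the standard description of this process [3, 5]. The eigenvalues never collide and form an autonomous diffusion, with

$$d\langle x_k,x_l\rangle=\frac{4(1+\tau x_k)}{\beta N}\,\delta_{kl}\,dt. \tag{4}$$

Given $\mathcal X$, the eigenbasis is a diffusion on $G/\mathbb T$ with generator $-\mathcal H(t)$, where

$$\mathcal H(t)=\frac1N\sum_{k<l}W(x_k(t),x_l(t))\,\Delta_{kl},\qquad W(x,y)=\frac{2+\tau(x+y)}{(x-y)^2}. \tag{5}$$

The non-negative operator $\Delta_{kl}$ rotates the eigenfunctions $k$ and $l$. Let the matrix units $E_{kl}$ act as left-invariant derivatives, or in any unitary representation.

**Case $\beta=1$:** $\ \Delta_{kl}=-\frac12(E_{kl}-E_{lk})^2$.

**Case $\beta=2$:** $\ \Delta_{kl}=\frac12(E_{kl}E_{lk}+E_{lk}E_{kl})$.

Let $h_t(U)$ be the density of $U_t$ given $\mathcal X$, relative to Haar measure $dU$. We regard it as a function on $G$ that is invariant under right multiplication by $\mathbb T$.

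**Stationary limit.** The limiting level density is

$$\rho(dx)=\frac{\sqrt{(4-(x-\tau)^2)_+}}{2\pi(1+\tau x)}\,dx. \tag{6}$$

Let $\xi_k$ be its $k/N$-quantile. In the stationary ensemble, $\max_k|x_k-\xi_k|\le N^{-\epsilon}$ with probability $1-O(N^{-10})$, for some $\epsilon>0$. This standard fact combines the polynomial convergence rate of the mean density, Gaussian concentration, and the bounds on the extreme eigenvalues [18].

A time grid of mesh $N^{-4}$ makes this bound uniform in time. Now drive $X_s$ and a stationary copy by the same $B$. Since (1) and (2) are linear, Weyl's inequality shows that, for some $0<\epsilon_0\le1/20$, the event

$$\mathcal G:\quad \max_k|x_k(s)-\xi_k|\le Ce^{-s/2}+N^{-3\epsilon_0}\quad\text{for all }s\le2\log N \tag{7}$$

has probability tending to one.

## III. Moments of the eigenfunctions

### A. Expansion of the joint density

Let $G$ act on $(\mathbb C^N)^{\otimes2p}$ by $\pi(U)=(U\otimes\bar U)^{\otimes p}$. Two tensor factors may be *swapped* if they carry the same representation, and *contracted* if they carry conjugate ones. For $\beta=1$ every pair is of both kinds.

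The swaps generate $\mathfrak S=S_{2p}$ or $S_p\times S_p$. The number $b_p$ of pairings of all factors into contractible pairs satisfies $b_p/|\mathfrak S|=(\beta/2)^p/p!$.

Let $\mathcal T_p$ be the space of traceless tensors, that is, those killed by all contractions. Under $G\times\mathfrak S$ it decomposes as $\bigoplus_\lambda V_\lambda\otimes S^\lambda$, with the following labels [19].

**Case $\beta=1$:** $\lambda$ is a diagram with $2p$ boxes whose first two columns have total length at most $N$.

**Case $\beta=2$:** $\lambda=(\lambda^+,\lambda^-)$ is a pair of diagrams with $p$ boxes each and at most $N$ rows in total.

Every irreducible representation with a nonzero $\mathbb T$-fixed vector occurs for exactly one $p$, called its *order*. It does not occur among tensors with fewer than $2p$ factors. Also, $V_\lambda$ is contained in the Schur module $\mathbb S_\lambda(\mathbb C^N)$, or in $\mathbb S_{\lambda^+}\otimes\mathbb S_{\lambda^-}^*$. The hook-content formula therefore gives

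$$d_\lambda:=\dim V_\lambda\le (N+2p)^{2p}\dim S^\lambda/|\mathfrak S|. \tag{8}$$

A superscript $0$ denotes the $\mathbb T$-fixed vectors. On these define $R_{s,t}$ by $R_{s,s}=1$ and $\partial_tR_{s,t}=-R_{s,t}\mathcal H(t)$. Then $\mathbb E[\pi(U_t)f\mid\mathcal X]=R_{0,t}f$, and Plancherel's formula reads

$$\int h_t^2\,dU=\sum_{p\ge0}\chi_p(t),\qquad \chi_p(t)=\sum_{\lambda\text{ of order }p}d_\lambda\,\|R_{0,t}\|^2_{HS(V_\lambda^0)}. \tag{9}$$

Each $R_{s,t}$ is a contraction. If $\mathcal H(u)\ge\mathcal H'$ throughout $[s,t]$, then

$$\|R_{s,t}\|_{HS}^2\le\operatorname{Tr}e^{-2(t-s)\mathcal H'}. \tag{10}$$

To see this, approximate $R_{s,t}$ by a product of $j$ exponentials, apply Hölder's inequality with Schatten exponent $2j$, and use the min–max principle.

### B. Coarse-grained rates

Divide $\{1,\dots,N\}$ into $m$ consecutive blocks $I_a$ whose sizes differ by at most one. Put $w_a=|I_a|/N$, and let $J_a$ be the corresponding quantile interval of $\rho$. Define

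$$W_{ab}=\inf\ \min\{W(x,y),m^2\},$$

where $x,y$ range over the points within $m^{-2}$ of $J_a,J_b$ that satisfy $1+\tau x\ge0$ and $1+\tau y\ge0$. Let $\mathcal H_m$ be the operator (5) with $W(x_k,x_l)$ replaced by $W_{ab}$ for $k\in I_a$, $l\in I_b$.

Put $m_*=\lfloor N^{\epsilon_0}\rfloor$. For a large constant $m_0$, eq. (7) gives

$$\mathcal H(s)\ge\mathcal H_m\quad\text{on }\mathcal G,\quad\text{if } m_0\le m\le\min(e^{s/5},m_*)\text{ and }s\le2\log N. \tag{11}$$

Define the $m\times m$ matrix $\Omega$ by

$$\Omega_{aa}=\sum_{b\ne a}w_bW_{ab},\qquad \Omega_{ab}=-\sqrt{w_aw_b}\,W_{ab}\quad(a\ne b).$$

Its null vector is $(\sqrt{w_a})$. Denote its eigenvalues by $0<\gamma_1\le\gamma_2\le\cdots$, and put $\gamma=\min(\gamma_1,1)$ and $\alpha=\min_aw_aW_{aa}$. Appendix A shows that, for $m\ge m_0$,

$$\gamma\ge1-Cm^{-1/150},\qquad \gamma_2\ge\tfrac32,\qquad \alpha\ge m^{1/3}/C\ge1,\qquad W_{ab}\ge1/C. \tag{12}$$

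### C. Decay of the moments

We need three deterministic estimates. The first, proved in appendix B, is

$$\mathcal H_m\ge\gamma p-Cm^4p^2/N\quad\text{on }\mathcal T_p^0. \tag{13}$$

The second, proved in appendix C, concerns low orders. Put $p_*=m_*^{1/300}$. For $T=\log N+O(1)$, uniformly in $1\le p\le p_*$,

$$\operatorname{Tr}_{\mathcal T_p^0}e^{-T\mathcal H_{m_*}}\le(1+o(1))\,b_p\,e^{-pT}. \tag{14}$$

The third, proved in appendix D, holds at every order. Fix $m\ge m_0$ and $0<\eta<1/4$. For large $N$, all $T\ge12\log N/(\eta\alpha)$ and all $p$,

$$\sum_{\lambda\text{ of order }p}d_\lambda\operatorname{Tr}_{V_\lambda^0}e^{-T\mathcal H_m}\le\exp\big(N^2e^{-(1-2\eta)\gamma T}-p\big). \tag{15}$$

We now draw three consequences, valid on $\mathcal G$. Apply (13) at each time with the largest $m$ allowed by (11), and use $\mathcal H\ge0$ on the bounded initial interval. By (12), the deficits $1-\gamma$ have a bounded integral. Hence

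$$\|R_{s,t}\|_{\mathcal T_p^0}\le C^pe^{-p(t-s)},\qquad p\le p_*,\quad 0\le s\le t\le2\log N. \tag{16}$$

For $t=\log N+O(1)$, write $R_{0,t}=R_{0,t/2}R_{t/2,t}$. Bound the first factor by (16), and the second by (10) and (14). With (8) this yields

$$\chi_p(t)\le(CN^2e^{-2t})^p/p!,\qquad p\le p_*. \tag{17}$$

Finally, fix $\theta,\epsilon>0$. Take $\eta$ small and then $m$ large in (15), and apply (10) on $[5\log m,t]$. For large $N$ we obtain

$$\chi_p(t)\le\exp(N^{2+\epsilon}e^{-2t}-p)\quad\text{for all }p,\qquad \theta\log N\le t\le2\log N. \tag{18}$$

### D. The slowest moments

Fix $p\ge1$. Let $\Pi$ be the orthogonal projection onto $\mathcal T_p$, and put

$$f_s=\Pi\,x(s)^{\otimes p}=\Pi\,x^\circ(s)^{\otimes p}.$$

For deterministic $0\le s\le t\le2\log N$, we claim that

$$R_{s,t}f_t=e^{-p(t-s)}\big(f_s+o_P(N^{p/2})\big). \tag{19}$$

Apply the generator of $X$ to $\Pi X^{\otimes p}$. The drift contributes $-p\,\Pi X^{\otimes p}$. The second-order part has coefficients of degree at most one, so it contributes a $G$-equivariant polynomial of degree below $p$ with values in $\mathcal T_p$. This polynomial vanishes, since representations of order $p$ do not occur among shorter tensors. Thus $e^{pu}\Pi X_u^{\otimes p}$ is a martingale.

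Conditioning on the eigenvalues shows that $e^{p(u-s)}R_{s,u}f_u$, $u\ge s$, is a martingale in their filtration. The factor $R_{s,u}$ has finite variation. On $\mathcal G$ we have $\|\partial f/\partial x_k\|^2=O(N^{p-1})$. By (4) and (16), the total quadratic variation is then $O(N^{p-1}\log N)$. Stopping at the first violation of (7) proves (19).

## IV. Joint distribution of all eigenfunctions

Define

$$Z_t(U)=\frac{\beta N}{2}e^{-t}\operatorname{Tr}\big(X_0^\circ\,U x(t)U^\dagger\big),\qquad \sigma^2=\frac\beta2v^2N^2e^{-2t},\qquad d(t)=\frac12\int|h_t-1|\,dU.$$

**Theorem 1.** *Consider the ensemble (1) or (2), with $\beta=1$ or $2$, started from a deterministic matrix with simple spectrum satisfying (3). If $t=\log N+O(1)$, then*

$$\int\big|h_t-e^{Z_t-\sigma^2/2}\big|^2dU\longrightarrow0\quad\text{in probability}. \tag{20}$$

*Moreover,*

$$\sup_{t>0}\Big|\,d(t)-\operatorname{erf}\Big(\frac{\sqrt\beta}{4}\,vNe^{-t}\Big)\Big|\longrightarrow0\quad\text{in probability}. \tag{21}$$

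For the proof take $t=\log N+O(1)$. By passing to subsequences we may assume that $\sigma$ converges.

### A. Norm of the density

We first show that

$$\int h_t^2\,dU\le e^{\sigma^2}+o_P(1). \tag{22}$$

Fix $p$, and let $s=t/2$ or $s=t$. On $\mathcal G$, the matrix $x^\circ(s)$ is bounded and $\operatorname{Tr}x^\circ(s)^2=N+o(N)$. Place $x^\circ(s)^{\otimes p}$ on each of the $b_p$ pairings. The resulting tensors have squared norm $(1+o(1))N^p$. The inner product of two different ones is a product of at most $p-1$ traces, so it is $O(N^{p-1})$.

Every contraction of these tensors has squared norm $O(N^{p-1})$. By eq. (B3), projecting them with $\Pi$ changes them by $o(N^{p/2})$. The $b_p$ permuted copies of $N^{-p/2}f_s$ are therefore asymptotically orthonormal. Let $\mathcal Y$ be their span at time $t$.

Since $R$ commutes with $\mathfrak S$, eq. (19) gives

$$\|R_{t/2,t}|_{\mathcal Y}\|_{HS}^2=(b_p+o_P(1))e^{-pt}.$$

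This exhausts the upper bound given by (10) and (14). The contribution of $\mathcal Y^\perp$ is thus $o_P(e^{-pt})$, and (16) implies $\|R_{0,t}|_{\mathcal Y^\perp}\|_{HS}^2=o_P(e^{-2pt})$.

On $\mathcal Y$ we use (19) with $s=0$, together with $\|f_0\|^2\le(Nv^2)^p$. Altogether,

$$\|R_{0,t}\|^2_{HS(\mathcal T_p^0)}\le b_pe^{-2pt}\big(v^{2p}+o_P(1)\big).$$

By (8), $\chi_p(t)\le\sigma^{2p}/p!+o_P(1)$. Eq. (17) supplies a summable bound for $p\le p_*$. Eq. (18), with $\epsilon<\epsilon_0/300$, shows that the orders $p>p_*$ contribute $o(1)$. This proves (22).

### B. Identification of the density

We use concentration on the classical groups [20]. If $F$ is right $\mathbb T$-invariant and $\ell$-Lipschitz in the Hilbert–Schmidt norm, then

$$\int e^{F-\int F\,dU}\,dU\le e^{C\ell^2/N}. \tag{23}$$

On $\mathcal G$, the function $Z_t$ has mean zero and $\ell=O(\sqrt N)$. All its exponential moments are therefore bounded.

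Let $D$ be a bounded traceless Hermitian matrix, real if $\beta=1$, with $\operatorname{Tr}D^2=Nv^2$. Then

$$v^{-1}\operatorname{Tr}D(X_t-e^{-t}X_0)\ \Longrightarrow\ \mathcal N(0,2/\beta). \tag{24}$$

For (2) this is immediate. For (1), write $A_t=e^{-t/2}A_0+\sqrt{(1-e^{-t})/M}\,\Gamma$, with $\Gamma$ standard Gaussian. The term linear in $\Gamma$ has variance $O(e^{-t})$. In the eigenbasis of $D$, the quadratic term is a centred sum of $MN$ independent variables with coefficients $O(1/N)$, so the central limit theorem applies. This argument needs only $t\to\infty$.

Taking $D=X_0^\circ$ shows that $Z_t(U_t)$ is asymptotically $\mathcal N(\sigma^2,\sigma^2)$.

Next take $D=V^\dagger X_0^\circ V$, with $V$ an independent Haar matrix. Then $\operatorname{Tr}DX_0=O_P(1)$, so $Z_t$ is asymptotically $\mathcal N(0,\sigma^2)$ under Haar measure. This also holds conditionally on $\mathcal X$. Indeed, by (7) and (23), replacing $x(t)$ by the deterministic $\xi$ changes $Z_t$ by $o(1)$ in $L^2(dU)$.

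Put $g(z)=e^{z-\sigma^2/2}$ and $g_H=\min(g,H)$, and let $\langle\cdot\rangle$ denote the average under $\mathcal N(0,\sigma^2)$. By (22), there are $\mathcal X$-measurable events $\mathcal G'\subset\mathcal G$, of probability tending to one, on which $\int h_t^2\,dU\le\langle g^2\rangle+o(1)$. Since $g$ is the density of $\mathcal N(\sigma^2,\sigma^2)$ relative to $\mathcal N(0,\sigma^2)$,

$$\mathbb E\Big[1_{\mathcal G'}\int|h_t-g_H(Z_t)|^2dU\Big]\le\langle g^2\rangle-2\langle gg_H\rangle+\langle g_H^2\rangle+o(1).$$

Let $N\to\infty$ and then $H\to\infty$. The exponential moments control the truncation, and (20) follows.

Consequently $d(t)=\frac12\langle|g-1|\rangle+o_P(1)=\operatorname{erf}(\sigma/2\sqrt2)+o_P(1)$. The conditional dynamics preserves Haar measure, so $d(t)$ is non-increasing. Convergence at every time $\log N+u$, with $u$ fixed, therefore implies (21). ∎

## V. Relaxation measures of eigenfunctions

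The estimate (18) also applies long before the cutoff. We keep the assumptions of Theorem 1 and put $t=\theta\log N$, with $\theta>0$ fixed.

### A. Relative entropy

Let $S(h)=\int h\log h\,dU$.

**Theorem 2.** *If $0<\theta<1$, then $S(h_t)=N^{2-2\theta+o_P(1)}$.*

*Proof.* Jensen's inequality, (9) and (18) give, on $\mathcal G$ and for any $\epsilon>0$,

$$S(h_t)\le\log\int h_t^2\,dU\le N^{2+\epsilon}e^{-2t}+1,\qquad 0<\theta\le2. \tag{25}$$

The entropy inequality and (23) give

$$\Big|\int F\,(h_t-1)\,dU\Big|\le C\ell\sqrt{S(h_t)/N}. \tag{26}$$

Take $F=\operatorname{Tr}(X_0^\circ Ux(t)U^\dagger)$, for which $\ell\le C\sqrt N$. By (19) with $p=1$, the left side equals $Ne^{-t}(v^2+o_P(1))$. This gives the lower bound. ∎

### B. Many eigenfunctions, and given components of all eigenfunctions

We now turn to the conditional versions of the marginals called $P_{Nq}$ and $P_{1N}$ in [1]. Fix $0\le\zeta<1$ and put $q=\lceil N^\zeta\rceil$. Let $Q$ be an independent, uniformly chosen set of $q$ indices.

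Give the eigenfunctions independent uniform signs or phases. Let $d_Q(t)$ be the total variation distance, given $\mathcal X$ and $Q$, between the columns of $U_t$ indexed by $Q$ and those of a Haar matrix.

**Theorem 3.** *If $\theta>(1+\zeta)/2$, then $d_Q(t)\to0$ in probability. If $\zeta>0$ and $\theta<(1+\zeta)/2$, then $d_Q(t)\to1$ in probability. Both statements also hold for rows.*

*Proof.* The marginal density $h_Q$ is the average of $h$ over the subgroup acting on the indices outside $Q$. It satisfies the subadditivity inequality of [21],

$$\mathbb E_Q\,S(h_Q)\le(2q/N)\,S(h).$$

We recall the reason. The entropy is the integral of the Fisher information along the bi-invariant heat flow, and this flow commutes with the averaging. The averaging kills the derivatives in the directions $(k,l)$ with $k,l\notin Q$. The span of the other directions is invariant under the subgroup, so by convexity their total Fisher information does not increase. Finally, a given pair meets $Q$ with probability at most $2q/N$.

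The first statement now follows from (25) and Pinsker's inequality if $\theta\le1$, and from Theorem 1 if $\theta>1$.

For the second statement, put $y_k=x_k^\circ(t)(U^\dagger X_0^\circ U)_{kk}$, a function of column $k$. The Euclidean norm $|y|$ is $C$-Lipschitz and has Haar mean $O(1)$. At $U=U_t$, eqs. (24)–(26) give

$$\sum_ky_k=Nv^2e^{-t}+O_P(1),\qquad |y|=O_P\big(1+N^{(1+\epsilon)/2}e^{-t}\big).$$

Random sampling gives $\sum_{k\in Q}y_k=\frac qN\sum_ky_k+O_P(\sqrt{q/N}\,|y|)$. With $\epsilon<\zeta$, this equals $qv^2e^{-t}(1+o_P(1))$. Under Haar measure the same sum is $O_P(\sqrt{q/N})=o_P(qe^{-t})$. It therefore distinguishes the two laws.

For rows, use $y_k=x_k^\circ(0)(Ux^\circ(t)U^\dagger)_{kk}$. ∎

## VI. Conclusion

Under the assumptions (3), we have determined the approach to equilibrium of the full eigenfunction diffusion, without a closure approximation. Given the whole spectral history, the eigenbasis loses the memory of its initial state at $t=\log(vN)+O(1)$. In that window its density depends asymptotically only on the initial matrix and the present eigenvalues.

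The energy dependence of the Wishart rates, emphasized in [1], disappears from the profile (21). The aspect ratio and the initial spectrum enter the profile only through $v$.

Several cases remain open. We have not treated unbounded initial matrices, or those with $v\to0$ such as bounded matrices of finite rank. For the marginals we have located the transition only to leading order and for random index sets. For a single eigenfunction or a single row, we have proved only the upper bound $(\frac12+o(1))\log N$.

## Appendix A: Proof of equation (12)

On the support of $\rho$ write $x=\tau+z$ and $z=2\cos\phi$. Then

$$\rho(dx)=\frac{2\sin^2\phi}{\pi(1+\tau x)}\,d\phi.$$

Put $u(x)=\int_0^x(1+\tau y)^{-1/2}dy$. For $x,y\in[-3,4]$ with $1+\tau x\ge0$ and $1+\tau y\ge0$,

$$W(x,y)\ge\frac{2}{(u(x)-u(y))^2}\ge\frac1{C|x-y|}. \tag{A1}$$

In particular $W_{ab}\ge1/C$.

Each $J_a$ has $\phi$-length at most $Cm^{-1/3}$. By the Cauchy–Schwarz inequality, its $u$-length, and hence its ordinary length, is at most $Cm^{-2/3}$. Enlarging $J_a$ by $m^{-2}$ adds at most $C/m$ to the $u$-length. Thus $W_{aa}\ge m^{4/3}/C$, which gives the bound on $\alpha$.

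To bound the eigenvalues, we compare $W$ with a kernel of known spectrum. The orthonormal polynomials of $\rho$ are

$$P_j=\frac{\sin(j+1)\phi+\tau\sin j\phi}{\sin\phi}.$$

Let $r=1-\delta\in(0,1)$, $y=\tau+z'$ and $\Sigma=2+\tau(x+y)$. Summing geometric series gives

$$k_r(x,y):=\frac1\delta\sum_{j\ge0}r^jP_j(x)P_j(y)=\frac{r\Sigma+\delta(1-r\tau^2)}{r^2(x-y)^2+\delta^2r(4-zz')+\delta^4}.$$

The form $\frac12\iint k_r\,(f(x)-f(y))^2\,d\rho\,d\rho$ has eigenvalues $(1-r^j)/\delta=0,\,1,\,1+r,\dots$

Put $\delta_0=m^{-1/150}$. The choice of $\delta$ depends on the distance from the hard edge.

**Case $1-\tau>\delta_0^4$.** Take $\delta=\delta_0^{12}$. Since $\Sigma\ge2(1-\tau)^2$, we have $\delta\le\delta_0^4\Sigma$. Hence $k_r\le(1+\delta_0^4)W/r^2$.

**Case $1-\tau\le\delta_0^4$.** Take $\delta=\delta_0$. The numerator is at most $r\Sigma+\delta^2+2\delta^5$. Also $\Sigma\ge|x-y|/2$ and $4-zz'\ge2|x-y|$, so $(x-y)^2\le\Sigma(4-zz')$. Cross-multiplication gives $k_r\le W/r+2\delta$.

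In both cases $0\le k_r\le H:=9\delta_0^{-48}$. Therefore

$$\min(W,H)\ge(1-C\delta_0)k_r-C\delta_0.$$

By (A1), $|x-y|\ge1/(CH)$ wherever $W\le H$. Hence $\min(W,H)$ is $CH^2$-Lipschitz. Since $H\le m^2$ and $H^2m^{-2/3}=O(\delta_0)$,

$$W_{ab}\ge(1-C\delta_0)k_r(x,y)-C\delta_0\quad\text{on }J_a\times J_b.$$

Apply this to step functions and use the min–max principle. It gives $\gamma_1\ge1-C\delta_0$ and $\gamma_2\ge2-C\delta_0$. ∎

## Appendix B: Proof of equation (13)

Consider tensors with $n$ factors. For $\beta=2$, the numbers of factors of the two kinds may differ. For a set $I$ of indices, define three operators.

- $n_I$ counts the factors whose index lies in $I$.
- $s_I$ is the sum of the allowed swaps among those factors.
- $e_I=\sum_{ij}(K_I^{ij})^\dagger K_I^{ij}$. The sum runs over contractible pairs, and $K_I^{ij}=\sum_{k\in I}\langle kk|_{ij}$.

Let $\mathcal C_I$ be the sum of $\Delta_{kl}$ over $k<l$ in $I$. For $\beta=2$ add $\frac12\sum_{k\in I}E_{kk}^2$, which vanishes on $\mathbb T$-fixed vectors. This is the Casimir operator of the subgroup acting on $I$. Expanding the squares gives

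$$0\le\mathcal C_I=\tfrac12(|I|-2+\beta)\,n_I+s_I-e_I. \tag{B1}$$

We write a subscript $a$ for $I_a$, and omit the subscript when $I=\{1,\dots,N\}$. Recall that the sum of all transpositions acts on $S^\lambda$ as the sum of the contents of $\lambda$.

**Two consequences of (B1).** First,

$$\mathcal C\ge Np/4\quad\text{on }V_\lambda^0,\quad\lambda\text{ of order }p. \tag{B2}$$

For $\beta=2$, the contents sum to at least $-Np/2$, which suffices. For $\beta=1$, a column of length $c$ contributes at least $c(N-c)/2$ to $\mathcal C$. A $\mathbb T$-fixed basis tensor has at most $p$ distinct indices, so the first column has length at most $p$. The other columns thus contain at least $p$ boxes, and each has length at most $N/2$.

Second, for fixed $p$ and large $N$,

$$e\ge N/2\quad\text{on }\mathcal T_p^\perp. \tag{B3}$$

Indeed, this complement contains only representations that occur among tensors with $2p-2$ factors. On them $\mathcal C\le N(p-1)+O(1)$, while $e=Np-\mathcal C+O(1)$.

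**The free-boson form.** Extend $\mathcal H_m$ to all tensors by

$$\mathcal H_m=\frac1N\sum_{a<b}W_{ab}(\mathcal C_{I_a\cup I_b}-\mathcal C_a-\mathcal C_b)+\frac1N\sum_aW_{aa}\mathcal C_a. \tag{B4}$$

Every term is non-negative.

Restrict to a permutation type whose rows and columns have length at most $\ell$, where $\ell\ge1$. Then $\|s_I\|\le\ell n$. To see this, fix which factors lie in $I$. Only subdiagrams occur on those factors, and their contents have modulus at most $\ell$.

Put $\kappa_a^{ij}=|I_a|^{-1/2}K_a^{ij}$. Eq. (B1) gives

$$\frac{n_a}2=\sum_{ij}\kappa_a^{ij\dagger}\kappa_a^{ij}+\frac{\mathcal C_a}{|I_a|}+O\Big(\frac{m\ell n}N\Big). \tag{B5}$$

Insert (B1) in the first sum of (B4), and use (B5) for the counting terms. Since $W_{ab}\le m^2$,

$$\mathcal H_m=\sum_{ij}\sum_{a,b}\Omega_{ab}\,\kappa_a^{ij\dagger}\kappa_b^{ij}+\sum_a(\Omega_{aa}+w_aW_{aa})\frac{\mathcal C_a}{|I_a|}+O\Big(\frac{m^4\ell n}N\Big). \tag{B6}$$

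A traceless tensor $f$ satisfies $\sum_a\sqrt{w_a}\,\kappa_a^{ij}f=0$. Thus $(\kappa_a^{ij}f)_a$ is orthogonal to the null vector of $\Omega$. Since $\gamma\le\min(\gamma_1,\alpha)$, eqs. (B5) and (B6) imply

$$\langle f,\mathcal H_mf\rangle\ge\Big(\frac{\gamma n}2-\frac{Cm^4\ell n}N\Big)\|f\|^2. \tag{B7}$$

Taking $\ell=n=2p$ proves (13). ∎

## Appendix C: Proof of equation (14)

Here $m=m_*$. Let $G'$ be the block-diagonal subgroup, which commutes with $\mathcal H_m$.

On the orthogonal complement of the $G'$-fixed vectors in $\mathcal T_p^0$, eqs. (B2) and (B4) give $\mathcal H_m\ge\alpha/4$. This part contributes at most $N^{2p}e^{-\alpha T/4}$ to the trace. Since $\alpha/p_*\to\infty$, this is $o(e^{-pT})$.

For a $G'$-fixed tensor $f$, define $\mathcal Jf$ by applying $\kappa_{a_1}\cdots\kappa_{a_p}$ along each of the $b_p$ pairings. Thus $\mathcal Jf$ lies in the direct sum of $b_p$ copies of $(\mathbb C^m)^{\otimes p}$. Both $f$ and its successive contractions are killed by every $\mathcal C_a$. Summing (B5) over $a$ therefore gives

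$$\sum_{ij,a}\|\kappa_a^{ij}f\|^2=\big(p+O(m^2p^2/N)\big)\|f\|^2.$$

Iterate this identity. Each pairing is obtained in $p!$ orders, so

$$\|\mathcal Jf\|^2=\big(1+O(m^2p^2/N)\big)\|f\|^2.$$

Now diagonalize $\Omega$ in (B6) and apply the last identity to the once-contracted tensors. This gives

$$\langle f,\mathcal H_mf\rangle=\Big\langle\mathcal Jf,\sum_{i=1}^p\Omega^{(i)}\mathcal Jf\Big\rangle+O(m^4p^3/N)\|f\|^2,$$

where $\Omega^{(i)}$ acts on the $i$-th factor.

If $f$ is traceless, then $\mathcal Jf$ is orthogonal in each factor to the null vector of $\Omega$. By the min–max principle and (12), the $G'$-fixed part of the trace is at most

$$e^{CTm^4p^3/N}\,b_p\big(e^{-T\gamma_1}+me^{-3T/2}\big)^p.$$

For $p\le p_*$, the quantities $Tm^4p^3/N$, $pTm^{-1/150}$ and $pme^{-T/2}$ all tend to zero. This proves (14). ∎

## Appendix D: Proof of equation (15)

Here $m$ and $\eta$ are fixed, and constants may depend on them. The case $p=0$ is trivial, so let $n=2p\ge2$. The error in (B7) is too large when $\lambda$ has rows or columns of length comparable with $N$. We split these off. They contribute little to the dimension and interact weakly with the remaining boxes.

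**Splitting the diagram.** Let $r(\ell)$ be the number of principal hooks of $\lambda$ that are longer than $\ell$. For $\beta=2$, count the hooks of both diagrams. Then $\int_0^\infty r(\ell)\,d\ell=n$. For any fixed small $\delta>0$, there is therefore an $\ell$ with

$$\delta e^{-1/\delta}N\le\ell\le\delta N,\qquad \ell\,r(\ell)\le\delta n. \tag{D1}$$

Let $\mu$ consist of these $r=r(\ell)$ hooks. Let $\nu$ be the remaining diagram, translated to the origin, and let $k$ be its number of boxes. For $\beta=2$, both $\mu$ and $\nu$ are pairs of diagrams. The rows and columns of $\nu$ have length at most $\ell$. Since $\lambda/\mu$ is a translate of $\nu$, the Littlewood–Richardson coefficient $c^\lambda_{\mu\nu}$ equals one.

**The dimension.** We have $\mathbb S_\lambda\subset\mathbb S_\mu\otimes\mathbb S_\nu$. In the same way, $\mathbb S_\mu$ is contained in the tensor product of the modules of its hooks. The module of a hook with $c>\ell$ boxes is contained in the product of a symmetric and an exterior power. Its dimension is thus at most $2^{c+2N}\le C_\delta^{\,c}$. For $\nu$ we use the hook-content formula and the bound $\sqrt{j!}$ on the dimension of an irreducible $S_j$-module. This gives

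$$d_\lambda\le C_\delta^{\,n}\,N^k/\sqrt{k!}. \tag{D2}$$

**The energy.** Choose a copy of $V_\lambda$ in $\mathcal T_p$ on which one set $P$ of tensor factors has permutation type $\mu$, and the complementary set $Q$ has type $\nu$. Using (B1), write

$$\mathcal H_m=\mathcal H^P+\mathcal H^Q+\mathcal H^{PQ}.$$

Here $\mathcal H^P\ge0$, and (B7) gives $\mathcal H^Q\ge\gamma k/2-C\delta n$ on the chosen copy. The last term is a combination of the cross terms $s_I^{PQ}$ and $e_I^{PQ}$, with coefficients of total modulus at most $C/N$.

To bound the cross terms, fix which factors lie in $I$. Their permutation types are then subdiagrams $\tilde\mu\subset\mu$ and $\tilde\nu\subset\nu$. For $\beta=2$, treat the four combinations of kinds of factor separately.

For each $i\in P$, the sum of its swaps with the factors in $Q$ is a Jucys–Murphy element. Its eigenvalues are contents of boxes that can be added to $\tilde\nu$. Hence $\|s_I^{PQ}\|\le\ell n$.

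For the contractions, let $U(|I|)$ act on the $P$ factors by its defining representation and on the $Q$ factors by the dual. This is possible for $\beta=1$ as well. Put

$$\varrho_i=\tfrac12(|I|+1-2i),\qquad c(\omega)=\tfrac12\,\omega\cdot\omega+\varrho\cdot\omega.$$

On the constituent of $\mathbb S_{\tilde\mu}\otimes\mathbb S_{\tilde\nu}^*$ with highest weight $\omega$, the sum of the cross contractions equals $c(\tilde\mu)+c(\tilde\nu)-c(\omega)$.

We now use the minimal-type argument of [22]. This tensor product is generated by the product of a highest and a lowest weight vector. Every constituent therefore has the weight $\psi=\tilde\mu-\tilde\nu$. Consequently $c(\omega)\ge c(\psi^\downarrow)$, where $\downarrow$ denotes decreasing rearrangement. The antisymmetry of $\varrho$ and the rearrangement inequality give

$$\varrho\cdot\psi^\downarrow=\varrho\cdot(\psi_+)^\downarrow+\varrho\cdot(\psi_-)^\downarrow\ge\sum_i\varrho_i|\psi_i|.$$

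The sum of the cross contractions is thus non-negative and at most

$$\tilde\mu\cdot\tilde\nu+2\sum_i\varrho_i\min(\tilde\mu_i,\tilde\nu_i)\le\ell n+N|\tilde\mu\cap\tilde\nu|\le\ell n+2Nr\ell.$$

The last step holds because $\tilde\mu$ lies in the union of the first $r$ rows and the first $r$ columns, while $\tilde\nu$ fits in a square of side $\ell$. By (D1),

$$\mathcal H_m\ge\gamma k/2-C\delta n\quad\text{on }V_\lambda, \tag{D3}$$

with $C$ independent of $\delta$.

**The multiplicities.** Every irreducible representation of $G'$ occurs in $V_\lambda$ at most $C^n$ times. Indeed, the square of its multiplicity is at most $\dim(V_\lambda\otimes V_\lambda^*)^{G'}$. A Littlewood–Richardson coefficient of total size $j$ is at most $2^j$, by comparing dimensions under induction and restriction. There are also at most $2^j$ diagrams of size $j$.

Hence $\mathbb S_\lambda\otimes\mathbb S_\lambda$ for $\beta=1$, and $\mathbb S_{\lambda^+}\otimes\mathbb S_{\lambda^-}$ for $\beta=2$, has at most $C^n$ constituents under $\prod_aU(|I_a|)$. For $\beta=1$, the $G'$-fixed space of each constituent has dimension at most one [19]. For $\beta=2$, the space $V_\lambda\otimes V_\lambda^*$ embeds in the endomorphisms of $\mathbb S_{\lambda^+}\otimes\mathbb S_{\lambda^-}$, and Schur's lemma applies. This proves the claim.

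In one block, the representations of order $j$ have total dimension at most $N^{2j}$. By (B2), for $T'\ge12\log N$,

$$\operatorname{Tr}_{V_\lambda^0}\exp\Big(-T'\sum_a\frac{\mathcal C_a}{|I_a|}\Big)\le C^n\Big(\sum_{j\ge0}N^{2j}e^{-T'j/4}\Big)^m\le2^mC^n. \tag{D4}$$

**Summation.** By (12), (B2) and (B4), we have two further lower bounds on $V_\lambda^0$:

$$\mathcal H_m\ge c_0n,\qquad \mathcal H_m\ge\alpha\sum_a\frac{\mathcal C_a}{|I_a|},$$

where $c_0>0$ is a constant. Combine (D3) and these two bounds with weights $1-2\eta$, $\eta$ and $\eta$. Choose $\delta$ so small that $C\delta\le\eta c_0/2$. Then

$$\mathcal H_m\ge(1-2\eta)\frac{\gamma k}2+\frac{\eta c_0n}2+\eta\alpha\sum_a\frac{\mathcal C_a}{|I_a|}.$$

Put $z=N^2e^{-(1-2\eta)\gamma T}$. Eqs. (D2) and (D4) give

$$d_\lambda\operatorname{Tr}_{V_\lambda^0}e^{-T\mathcal H_m}\le\big(Ce^{-\eta c_0T/2}\big)^n\Big(\frac{z^k}{k!}\Big)^{1/2}\le\big(Ce^{-\eta c_0T/2}\big)^ne^{z/2}.$$

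There are at most $2^n$ labels of order $p$. Since $\alpha\le m^2$, the assumption on $T$ forces $T\to\infty$ with $N$. Summing over the labels proves (15). ∎
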